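# How much smoothing does a Dirichlet prior need in decompounding?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard prior for the jump distribution of a discretely observed compound Poisson process is a Dirichlet process smoothed by a normal kernel. If the jumps were observed directly, the kernel could be narrowed or removed without losing weak consistency. We show that this fails when only their sums are observed. With bandwidth $n^{-\gamma}$ in dimension $d$, the posterior is consistent for $\gamma<1/d$. For $\gamma\ge1/d$ it is inconsistent at every bounded jump density with a finite second moment. It then behaves as if the terms with $1,\dots,\lfloor\gamma d\rfloor$ jumps had been deleted from the likelihood. We locate the boundaries between these regimes, including their logarithmic factors. We also prove that the unsmoothed Dirichlet process is inconsistent, whatever the intensity, for a class of jump densities that contains all bounded ones with compact support.

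## 1 Introduction

Consider the compound Poisson process
$$X_t=\sum_{j=1}^{N_t}Y_j$$
in $\mathbb R^d$. Here $N$ is a Poisson process with intensity $\lambda_0$, and the jumps $Y_j$ are drawn, independently of each other and of $N$, from a distribution $R_0$ with density $r_0$. Decompounding is the recovery of $(\lambda_0,R_0)$ from $X_1,\dots,X_n$; see [4].

Gugushvili, van der Meulen and Spreij [10] obtained posterior contraction rates for this problem with a Dirichlet process mixture of normals as the prior for $r_0$. Later Bayesian work treats high-frequency data [11], integer-valued jumps [9], Bernstein–von Mises theorems [15] and approximate Bayesian computation [14]. All these results are positive. The key lemma of [10] bounds the Kullback–Leibler divergence between increment laws in terms of that between jump laws. It suggests that a prior which can learn $R_0$ from the jumps can also learn it from their sums.

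For learning $R_0$ from the jumps in the weak topology, the normal kernel is superfluous, because the Dirichlet process alone is consistent. We therefore ask: *is the kernel needed in decompounding, and if so, how narrow may it be?*

The kernel is needed, and the threshold for its bandwidth $\sigma_n$ is $\sigma_n^d\asymp\log n/n$. More generally, if
$$(\log n/n)^{m}\ll\sigma_n^d\ll(\log n/n)^{m-1},$$
then the posterior concentrates on the parameters that best explain the data when every nonzero increment is required to contain at least $m$ jumps. For $m\ge2$ the true parameter is never one of them. With no kernel at all, consistency forces a pointwise lower bound on $r_0$. This bound fails for compactly supported densities, and for Gaussian densities under a more diffuse Gaussian base measure.

Dirichlet priors are known to be inconsistent in the symmetric location problem [5], under bivariate censoring (Pruitt's example, see [8]), and when the total mass is given a heavy-tailed hyperprior [12]. We know of no earlier inconsistency theorem or bandwidth threshold for Bayesian decompounding. Our limit resembles Berk's [2] for misspecified models, although here the deleted terms are present in the likelihood for every $n$.

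Section 2 fixes notation, and Section 3 states and discusses the two theorems. They are proved in Sections 4 and 5. Section 6 proves a deterministic lemma on which Section 4 relies.

## 2 Preliminaries

Put $Z_i=X_i-X_{i-1}$ and $\mathcal Z_n=(Z_1,\dots,Z_n)$. Under a parameter $(\lambda,R)$ the $Z_i$ are independent copies of $Z=\sum_{j\le T}Y_j$, where $T$ is Poisson with mean $\lambda$. Their law is denoted by $\mathbb Q_{\lambda,R}$. We write $\mathbb P_0$ and $\mathbb E_0$ for probability and expectation under the truth, and identify absolutely continuous measures with their densities.

Constants $c,C>0$ do not depend on $n$ and may change between occurrences. We set
$$K_n=n/\log n,\qquad \omega_C(x)=(2+\|x\|)^{-C(1+\|x\|)}.$$

### 2.1 Likelihood

For $m\ge1$ and $\lambda>0$ let
$$S_m(\lambda,R)=\sum_{k\ge m}\frac{\lambda^k}{k!}R^{*k},\tag{1}$$
and let $s_m(\lambda,R)$ be the density of the absolutely continuous part of this measure. The true law of $Z$ is $(1-p)\delta_0+q_0$, where $p=1-e^{-\lambda_0}$ and $q_0=e^{-\lambda_0}s_1(\lambda_0,R_0)$.

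A prime on a product or sum restricts it to those $i\le n$ with $Z_i\ne0$. For absolutely continuous $R$, the likelihood is proportional to
$$\Lambda_n(\lambda,R)=e^{-n\lambda}{\prod}'\,\frac{s_1(\lambda,R)}{q_0}(Z_i).\tag{2}$$
For every measurable $u\ge0$,
$$\mathbb E_0{\prod}'\,\frac{u}{q_0}(Z_i)\le\Big(1-p+\int u\Big)^n\le\exp\Big\{n\Big(\int u-p\Big)\Big\}.\tag{3}$$
The first inequality gives $\mathbb E_0\Lambda_n\le1$.

### 2.2 Prior

Let $\Theta$ be the product of an interval $[\underline\lambda,\overline\lambda]\subset(0,\infty)$ and the space of probability measures on $\mathbb R^d$ with the weak topology. The prior $\Pi_n$ on $\Theta$ is given by
$$\lambda\sim\Pi^{(1)},\qquad F\sim\mathcal D_\alpha,\qquad R=F*\phi_{\sigma_n},$$
with $\lambda$ and $F$ independent. Here $\phi_\sigma$ is the $N(0,\sigma^2I_d)$ density, and $\mathcal D_\alpha$ is the Dirichlet process with base measure $\alpha=\theta\overline\alpha$, where $\theta>0$ and $\overline\alpha$ is a probability measure. The case $\sigma_n=0$ means $R=F$.

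We use three standard facts.

* *Conjugacy* [6]. Given draws $y_1,\dots,y_k$ from $F$, the law of $F$ is Dirichlet with base measure $\alpha+\sum_j\delta_{y_j}$.
* *The urn scheme* [3]. With $F$ integrated out, the next draw is a fresh draw from $\overline\alpha$ with probability $\theta/(\theta+k)$. Otherwise it repeats a uniformly chosen earlier draw.
* *Stick-breaking* [16]. We have $F=\sum_i\pi_i\delta_{z_i}$ with the $z_i$ i.i.d. from $\overline\alpha$, and $-\log\sum_{i>I}\pi_i$ is gamma distributed with shape $I$ and rate $\theta$.

### 2.3 Posterior

For $\sigma_n>0$,
$$\Pi_n(A\mid\mathcal Z_n)=\frac{\int_A\Lambda_n\,d\Pi_n}{\int\Lambda_n\,d\Pi_n}.$$
For $\sigma_n=0$ the model is undominated, and the posterior is the conditional law of $(\lambda,R)$ given $\mathcal Z_n$. Inequality (15) below shows that it is determined $\mathbb P_0$-almost surely.

The posterior is *consistent* if its mass on every neighbourhood of $(\lambda_0,R_0)$ tends to one in $\mathbb P_0$-probability.

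### 2.4 Truncated criteria

Define
$$M_m(\lambda,R)=-\lambda+\int q_0\log\frac{s_m(\lambda,R)}{q_0}\in[-\infty,\infty).\tag{4}$$
Thus $M_1$ is the expected log-likelihood per observation, up to a constant. To obtain $M_m$ one deletes the terms with $1,\dots,m-1$ jumps, without renormalising.

Let $M_m^*=\sup_\Theta M_m$, and let $\Theta_m$ be the set of maximisers of $M_m$ in $\Theta$. The supremum is finite. It is at most $e^{\overline\lambda}$, and $R=(\delta_0+q_0/p)/2$ gives $s_m(\lambda,R)\ge cq_0$.

## 3 Main results

No smoothness is required of the truth.

**Assumption 1.**

(i) $\underline\lambda<\lambda_0<\overline\lambda$.

(ii) The density $r_0$ is bounded and has a finite second moment.

It follows that $q_0$ is bounded and has a finite second moment. Hence $\log q_0$ and $\log\omega_C$ are $q_0$-integrable.

**Assumption 2.**

(i) The support of $\Pi^{(1)}$ is $[\underline\lambda,\overline\lambda]$.

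(ii) The measure $\overline\alpha$ has a continuous, strictly positive density $g$, and $\overline\alpha(\|x\|>t)\le\exp(-t^a)$ for some $a>0$ and all large $t$.

Part (ii) holds for the Gaussian base measures suggested in [10].

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $m\ge1$ be an integer, and suppose that*
$$K_n^{m-1}\sigma_n^d\to0,\qquad K_n^m\sigma_n^d\to\infty.\tag{5}$$
*Then $\Theta_m$ is nonempty and compact, and for every open $U\supset\Theta_m$ there is $c>0$ such that*
$$\mathbb P_0\big(\Pi_n(\Theta\setminus U\mid\mathcal Z_n)\le e^{-cn}\big)\to1.$$
*Moreover:*

*(a) $\Theta_1=\{(\lambda_0,R_0)\}$.*

*(b) If $m\ge2$, then $(\lambda_0,R_0)\notin\Theta_m$. If in addition $R_0$ has nonzero mean, then no point of $\Theta_m$ has second coordinate $R_0$.*

*(c) Every $(\lambda,R)\in\Theta_m$ satisfies $\lambda\ge\min\{\overline\lambda,\ m(1-e^{-\lambda_0})\}$.*

So the posterior is consistent whenever $\sigma_n\to0$ and $n\sigma_n^d/\log n\to\infty$. In each of the other regimes, some neighbourhood of the truth has exponentially small posterior mass.

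Every power bandwidth $\sigma_n=n^{-\gamma}$, $\gamma>0$, satisfies (5), with $m-1$ equal to the integer part of $\gamma d$. For these bandwidths, **consistency holds if and only if $\gamma<1/d$**. The error is not small: by (c), a low intensity is overestimated by a factor of almost $m$ or more, unless the posterior reaches $\overline\lambda$.

The second theorem concerns a single prior that does not depend on $n$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\sigma_n=0$, and suppose that $\int q_0|\log g|<\infty$, which is automatic for Gaussian $g$. If the posterior is consistent, then for some $C$,*
$$r_0\ge g\,\omega_C\quad\text{almost everywhere.}\tag{6}$$
*In particular, the posterior is inconsistent in each of the following cases:*

*(a) $r_0$ vanishes on a set of positive Lebesgue measure;*

*(b) $r_0$ is continuous and has a zero;*

*(c) $r_0$ and $g$ are Gaussian, and $g$ has the strictly larger variance in some direction.*

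Informally, the reason for Theorem 1 is as follows. Each atom of $F$ costs a constant multiple of $\log n$ in log prior mass, whereas the log-likelihood is of order $n$. The posterior can therefore afford about $K_n$ atoms. Sums of $k$ atoms, blurred by the kernel, cover a volume of order at most $K_n^k\sigma_n^d$. If this volume tends to zero, the term with $k$ jumps misses almost all observations.

**Remark 1.** The failure is caused by summation. Suppose that $Y_1,\dots,Y_n$ are observed directly and that $g$ is Gaussian. For $\sigma_n=0$, consistency follows from conjugacy. It also holds if $\sigma_n>0$ and $\sigma_n^2\log n\to0$, which covers (5) for all $m\ge2$.

To see this, write $Y_i=\xi_i+\sigma_n\varepsilon_i$ with $\xi_i\sim F$. The contribution of distinct $\xi_i$ shows that the marginal density of the sample exceeds $e^{-2n\log n}\prod r_0(Y_i)$ with probability tending to one. The event $\sum\|\varepsilon_i\|^2>12n\log n$ has prior probability at most $2^{nd/2}e^{-3n\log n}$, so its posterior probability tends to zero by Markov's inequality. The empirical law of the $\xi_i$ therefore approaches $R_0$, and by conjugacy so does $F$.

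**Remark 2.** Theorem 1 does not treat the boundary cases $\sigma_n^d\asymp K_n^{-m}$, or positive bandwidths smaller than every power of $n$. We do not claim that $\Theta_m$ is a single point for $m\ge2$. For $\sigma_n=0$ we do not identify a limit, and we leave open whether any density satisfying (6) is estimated consistently.

## 4 Proof of Theorem 1

For a continuous, compactly supported $f\ge0$ and $\delta>0$, put
$$M_m^{f,\delta}(\lambda,R)=-\lambda+\int f\,dS_m(\lambda,R)+\delta e^{\overline\lambda}-\int q_0\log(f+\delta)-p.\tag{7}$$
The next lemma, proved in Section 6, reduces the problem to finitely many of these functionals.

**Lemma 1.** *The set $\Theta_m$ is nonempty and compact. For every open $U\supset\Theta_m$ there are $b<M_m^*$ and finitely many pairs $(f_l,\delta_l)$ such that $\min_lM_m^{f_l,\delta_l}\le b$ on $\Theta\setminus U$.*

We shall show that each of the following holds with probability tending to one:
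$$\int\Lambda_n\,d\Pi_n\ge e^{nb}\qquad\text{for fixed }b<M_m^*,\tag{8}$$
$$\int_{\{M_m^{f,\delta}\le b\}}\Lambda_n\,d\Pi_n\le e^{nb'}\qquad\text{for fixed }f,\ \delta\text{ and }b<b'.\tag{9}$$
Together with Lemma 1, they give the concentration statement. We abbreviate $\sigma_n$ to $\sigma$. By (5), $\sigma\to0$ and $\log(1/\sigma)=O(\log n)$.

### 4.1 Verification of (8)

Fix $(\lambda,R)\in\Theta$ with $M_m(\lambda,R)>b$. The function $t\mapsto\int q_0\log(s_m(e^t,R)/q_0)$ is convex on $\mathbb R$, never equals $+\infty$, and is finite at $\log\lambda$. It is therefore finite and continuous. Choose $\varepsilon\in(0,1/2)$ so that, with $\lambda'=(1-\varepsilon)^3\lambda$,
$$-(1+\varepsilon)\lambda+\int q_0\log\frac{s_m(\lambda',R)}{q_0}>b.\tag{10}$$
Put $\kappa=\varepsilon\lambda/4$. Call one probability measure a *perturbation* of another if the two can be coupled at distance at most $\sigma/n$.

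*Step 1: a lower bound at every point.* Let $\beta=\lceil\sigma^{-1/m}\rceil$. Let $H_n$ be the average of the uniform distributions on the $m+1$ sets
$$\{-1,0,1\}^d,\qquad\beta^{-l}\{0,\dots,\beta-1\}^d\quad(l=1,\dots,m).$$
It has $O(\sigma^{-d/m})=o(K_n)$ atoms.

Given $z$, let $k=m+\lceil\|z\|\rceil$, and round $z$ down coordinatewise to $z'\in\beta^{-m}\mathbb Z^d$. Then $\|z-z'\|\le\sqrt d\,\sigma$. The integer part of $z'$ is a sum of $k-m$ points of the first set. Its fractional part is a sum of one point from each of the other sets. Hence
$$H_n^{*k}\{z'\}\ge(m+1)^{-k}3^{-d(k-m)}\beta^{-md}\ge e^{-Ck}\sigma^d.$$
If $\widetilde H$ is a perturbation of $H_n$, then $\widetilde H^{*k}$ puts at least this mass within distance $(\sqrt d+k)\sigma$ of $z$. Convolving with $\phi_{\sqrt k\sigma}$ gives $(\widetilde H*\phi_\sigma)^{*k}(z)\ge e^{-Ck}$. Multiplying by $\kappa^k/k!$, we obtain
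$$s_1(\kappa,\widetilde H*\phi_\sigma)\ge\omega,\tag{11}$$
where $\omega=\omega_C$ and $C$ depends only on $\kappa$, $m$ and $d$.

*Step 2: replacing $R$ by a bounded density.* Condition $R$ on the ball of radius $j$, and convolve with the uniform density $\upsilon_j$ on the ball of radius $1/j$. Call the result $r_j$.

For each $k$, the $L^1$-distance between $r_j^{*k}$ and $R^{*k}*\upsilon_j^{*k}$ tends to zero. The latter function dominates $(R^{*k})_{\rm ac}*\upsilon_j^{*k}$, which tends to $(R^{*k})_{\rm ac}$ in $L^1$. Thus $(s_m(\lambda',R)-s_m(\lambda',r_j))_+\to0$ in $L^1$, and almost everywhere along a subsequence.

Apply Fatou's lemma with the $q_0$-integrable minorant $\log(\omega/q_0)$. By (10), there is a bounded, compactly supported density $r$ such that the bounded function $s^\circ=\max\{\omega,s_m(\lambda',r)\}$ satisfies
$$-(1+\varepsilon)\lambda+\int q_0\log(s^\circ/q_0)>b.\tag{12}$$

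*Step 3: discretisation.* By (5) we can choose integers $J=o(K_n)$ with $J^m\sigma^d\to\infty$. Let $G_n$ be the empirical measure of independent draws $\xi_1,\dots,\xi_J$ from $r$.

Fix $k\ge m$ and $z$. Let $W$ be the average of $\phi_{\sqrt k\sigma}(z-\sum_{i\in A}\xi_i)$ over the $k$-element subsets $A$ of $\{1,\dots,J\}$. Then $(G_n*\phi_\sigma)^{*k}(z)\ge(1-o(1))W$. The mean of $W$ is $r^{*k}*\phi_{\sqrt k\sigma}(z)$, which tends to $r^{*k}(z)$ for almost every $z$.

Terms from disjoint subsets are independent. For two distinct subsets, integrating out one index private to each bounds the expected product by $\|r\|_\infty^2$. Each term has second moment at most $\|r\|_\infty\sigma^{-d}$. Therefore
$$\operatorname{Var}W=O(J^{-1}+J^{-k}\sigma^{-d})\to0.$$
By dominated convergence, the expectation of $\int(s_m(\lambda',r)-s_m(\lambda',G_n*\phi_\sigma))_+$ tends to zero. Fix deterministic realisations $G_n$, carried by the support of $r$, along which this integral tends to zero.

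A perturbation $\widetilde G$ of $G_n$ satisfies $\|\widetilde G*\phi_\sigma-G_n*\phi_\sigma\|_1\le1/n$. Hence, uniformly over perturbations,
$$\int\big(s_m(\lambda',r)-s_m(\lambda',\widetilde G*\phi_\sigma)\big)_+\to0.\tag{13}$$

*Step 4: prior mass.* Partition $\mathbb R^d$ into cubes of diameter $\sigma/n$. Let $B_1,\dots,B_L$ be those charged by $(1-\varepsilon)G_n+\varepsilon H_n$, and let $w_1,\dots,w_L$ be their masses. Then $L=o(K_n)$. The cubes lie in a fixed compact set, so $n^{-C}\le\alpha(B_l)\le1$ for large $n$. Put
$$\mathcal N_n=\{(\widetilde\lambda,F):|\widetilde\lambda-\lambda|\le\varepsilon\lambda,\ F(B_l)\ge(1-\varepsilon)w_l\text{ for all }l\}.$$

We use the usual Dirichlet small-ball argument (cf. [7]). Write $F(B_l)=\Gamma_l/\sum_{j=0}^L\Gamma_j$ with independent gamma variables, where $\Gamma_l$ has shape $\alpha(B_l)$ for $l\ge1$ and $\Gamma_0$ has shape at most $\theta$. The conditions on $F$ hold if $\Gamma_0\le\varepsilon/2$ and $w_l\le\Gamma_l\le w_l+\varepsilon/(2L)$ for all $l\ge1$. The density of $\Gamma_l$ is at least $\alpha(B_l)/(2e^2)$ on $(0,2]$. So $\mathcal N_n$ has prior mass at least $ce^{-CL\log n}=e^{-o(n)}$.

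On $\mathcal N_n$ we have $F\ge(1-\varepsilon)\sum_lw_lF(\cdot\mid B_l)$. Consequently
$$\widetilde\lambda F\ge\lambda'\widetilde G+\kappa\widetilde H$$
for perturbations $\widetilde G$ of $G_n$ and $\widetilde H$ of $H_n$. By (11) and (13), the function $s=s_1(\widetilde\lambda,F*\phi_\sigma)$ satisfies $s\ge\omega$ and $\int(s^\circ-s)_+\to0$, uniformly on $\mathcal N_n$.

*Step 5: conclusion.* Let $\Delta_n$ be the average of $\log^+(s^\circ/s)$ under the prior conditioned on $\mathcal N_n$. Since
$$\log^+(s^\circ/s)\le\min\{\log(s^\circ/\omega),\ (s^\circ-s)_+/\omega\},$$
dominated convergence gives $\int q_0\Delta_n\to0$. By Jensen's inequality,
$$\frac1n\log\int\Lambda_n\,d\Pi_n\ge-o(1)-(1+\varepsilon)\lambda+\frac1n{\sum}'\log\frac{s^\circ}{q_0}(Z_i)-\frac1n{\sum}'\Delta_n(Z_i).$$
The last term tends to zero in mean. The law of large numbers and (12) now give (8).

### 4.2 Verification of (9)

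We use a stick-breaking sieve, as in [17] and [10]. Fix $A>|b|$, put $I=\lceil AK_n\rceil$, and let
$$\mathcal F_n=\Big\{\sum_{i>I}\pi_i\le1/n,\ \max_{i\le I}\|z_i\|\le n^{2/a}\Big\}.$$
Its complement has prior mass at most
$$(\theta\log n)^I/I!+Ie^{-n^2}=e^{-(A+o(1))n}.$$
Since $\mathbb E_0\Lambda_n\le1$, the complement contributes at most $e^{nb}$ to (9), with probability tending to one.

Choose $\rho_n\to\infty$ with $K_n^{m-1}(\rho_n\sigma)^d\to0$. Let $E$ be the set of points within distance $\rho_n\sigma$ of some sum $z_{i_1}+\dots+z_{i_k}$ with $1\le k<m$ and all $i_j\le I$. For $m=1$ this set is empty. Uniformly on $\mathcal F_n$,
$$\int_{E^c}(s_1-s_m)(\lambda,R)\le\sum_{k=1}^{m-1}\frac{\overline\lambda^k}{k!}\Big(\frac kn+\int_{\|x\|>\rho_n}\phi_{\sqrt k}\Big)\to0.\tag{14}$$

Next we show that no choice of atoms lets $E$ capture many observations. Round $z_1,\dots,z_I$ to $\sigma\mathbb Z^d$ and enlarge the radius to $(\rho_n+m\sqrt d)\sigma$. This places $E$ inside one of at most $(Cn^{2/a}/\sigma)^{dI}=e^{O(n)}$ deterministic sets.

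Each of these sets has volume $O(K_n^{m-1}(\rho_n\sigma)^d)$, and hence $q_0$-mass at most some $\eta_n\to0$. For fixed $\varepsilon\in(0,1)$, the probability that any of them contains more than $\varepsilon n$ nonzero observations is at most
$$e^{O(n)}2^n\eta_n^{\varepsilon n}\to0.$$

Put $u=(f+\delta)(\varepsilon1_E+1_{E^c})s_1(\lambda,R)$. Outside the exceptional event, simultaneously on all of $\mathcal F_n$,
$$\Lambda_n(\lambda,R)\le\varepsilon^{-\varepsilon n}\cdot{\prod}'\frac1{f(Z_i)+\delta}\cdot e^{-n\lambda}{\prod}'\frac u{q_0}(Z_i).$$
The first product does not depend on the parameter and equals $\exp\{-n\int q_0\log(f+\delta)+o_{\mathbb P_0}(n)\}$. By (14),
$$\int u\le\int f\,dS_m(\lambda,R)+\delta e^{\overline\lambda}+C\varepsilon+o(1),$$
with $C$ independent of $\varepsilon$. Apply (3), Fubini's theorem and Markov's inequality to the prior integral of the last factor. In view of (7),
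$$\frac1n\log\int_{\{M_m^{f,\delta}\le b\}\cap\mathcal F_n}\Lambda_n\,d\Pi_n\le b+\varepsilon\log(1/\varepsilon)+C\varepsilon+o_{\mathbb P_0}(1).$$
Taking $\varepsilon$ small proves (9).

### 4.3 Verification of (a)–(c)

With $\mathrm K$ denoting the Kullback–Leibler divergence, direct calculation gives
$$M_1(\lambda_0,R_0)-M_1(\lambda,R)=\mathrm K(\mathbb Q_{\lambda_0,R_0},\mathbb Q_{\lambda,R})+(1-p)\log\big(e^\lambda\mathbb Q_{\lambda,R}\{0\}\big).$$
Both terms are nonnegative. If both vanish, then the increment laws agree and $\lambda=\lambda_0$. Uniqueness of the Lévy measure then gives $R=R_0$. This proves (a).

Now let $(\lambda,R)\in\Theta_m$, so that $s_m(\lambda,R)>0$ almost everywhere on $\{q_0>0\}$. Define
$$w_k=\frac{\lambda^k(R^{*k})_{\rm ac}}{k!\,s_m(\lambda,R)}\quad(k\ge m),\qquad\tau=\int q_0\sum_{k\ge m}kw_k\ge mp.$$
Jensen's inequality for the weights $w_k$ gives, for all $\widetilde\lambda>0$,
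$$M_m(\widetilde\lambda,R)-M_m(\lambda,R)\ge\tau\log(\widetilde\lambda/\lambda)-(\widetilde\lambda-\lambda).$$
Taking $\widetilde\lambda=2\lambda$ shows that $\tau<\infty$. By maximality the right side is nonpositive on $[\underline\lambda,\overline\lambda]$. So $\lambda$ is the point of this interval nearest to $\tau$, which proves (c).

Suppose that $m\ge2$ and $(\lambda,R)=(\lambda_0,R_0)$. Then
$$\sum_{k\ge m}kw_k(z)=\mathbb E_0(T\mid Z=z,\ T\ge m)\ge\mathbb E_0(T\mid Z=z),$$
with strict inequality almost everywhere on $\{r_0>0\}$. Integrating against $q_0$ gives $\tau>\lambda_0$. Since $\lambda_0<\overline\lambda$, the point of the interval nearest to $\tau$ is not $\lambda_0$, a contradiction.

Finally, suppose that $m\ge2$, that $(\lambda,R_0)\in\Theta_m$, and that $R_0$ has mean $\mu_0\ne0$. Let $\mathbb E^z$ denote expectation under $(\lambda,R_0)$ given $Z=z$ and $T\ge m$. Define a measure of total mass $\tau$ by
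$$\nu(B)=\int q_0(z)\,\mathbb E^z\sum_{j\le T}1_B(Y_j)\,dz.$$
For bounded $h$ with $\int h\,dR_0=0$ and small $|t|$, Jensen's inequality gives
$$0\ge M_m(\lambda,(1+th)r_0)-M_m(\lambda,r_0)=\int q_0(z)\log\mathbb E^z\prod_{j\le T}(1+th(Y_j))\,dz\ge\int\log(1+th)\,d\nu.$$
Hence $\int h\,d\nu=0$ for all such $h$, that is, $\nu=\tau R_0$. Because the jumps add up to $z$,
$$\tau\mu_0=\int y\,\nu(dy)=\int zq_0(z)\,dz=\lambda_0\mu_0.$$
So $\tau=\lambda_0$, and therefore $\lambda=\lambda_0$, which has just been excluded. This proves (b). ∎

## 5 Proof of Theorem 2

We show that, along a subsequence, the posterior attributes a positive fraction of the increments to a fresh draw from $g$ together with other jumps. These fresh draws leave a trace in $F$.

Let $\mathsf P$ and $\mathsf E$ refer to the Bayesian joint law of $\lambda$, $F$ and the process. Let $\mu$ be the sum of $\delta_0$ and Lebesgue measure. Let $u_n$ be the density of the $\mu^n$-absolutely continuous part of the $\mathsf P$-law of $\mathcal Z_n$. With $D_n$ the number of nonzero increments, put
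$$V_n=\frac{n^{D_n}u_n(\mathcal Z_n)}{(1-p)^{n-D_n}\prod'q_0(Z_i)}.$$

### 5.1 The marginal density

Consider the event that each nonzero increment is a single fresh draw and that there are no other jumps. By the urn scheme,
$$u_n(\mathcal Z_n)\ge e^{-n\overline\lambda}\Big(\frac{\underline\lambda\theta}{\theta+n}\Big)^{D_n}{\prod}'g(Z_i)>0.\tag{15}$$
Thus $\log V_n\ge-Cn+\sum'\log(g/q_0)(Z_i)$, and the summands are $\mathbb P_0$-integrable.

Let $A_n$ be the number of distinct values among the first $N_n$ jumps. If $A_n<D_n$, the nonzero increments satisfy a nontrivial linear relation with integer coefficients. This confines $\mathcal Z_n$ to a fixed $\mu^n$-null set. Discarding that set, we obtain
$$\mathbb E_0\big[V_n\,\mathsf E(e^{N_n}\mid\mathcal Z_n)\big]\le\mathsf E\big[n^{A_n}e^{N_n}\big]\le e^{Cn}.\tag{16}$$
For the last inequality, the urn scheme gives
$$\mathsf E(n^{A_n}\mid N_n=k)=\prod_{j=0}^{k-1}\frac{n\theta+j}{\theta+j}\le C^k\binom{n+k-1}k\le C^k2^{n+k},$$
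and given $\lambda$, the variable $N_n$ is Poisson with mean at most $n\overline\lambda$.

By (15), (16) and Jensen's inequality, $\log V_n$ is integrable and
$$\mathbb E_0\log V_n\le Cn,\qquad\mathbb E_0\,\mathsf E(N_n\mid\mathcal Z_n)\le Cn.\tag{17}$$
The same two bounds, with Markov's inequality and the law of large numbers, give $\mathsf E(e^{N_n}\mid\mathcal Z_n)\le e^{Cn}$ with probability tending to one. Hence, for some $C_0$,
$$\mathbb E_0\,\mathsf P(N_n>C_0n\mid\mathcal Z_n)\to0.\tag{18}$$

### 5.2 The predictive density

Put $f_n(z)=u_{n+1}(\mathcal Z_n,z)/u_n(\mathcal Z_n)$. For a Borel set $B$, let $E_n^B$ be the event that $(n,n+1]$ contains a jump, and that its last jump is a fresh draw lying in $B$. By the urn scheme, $\mathsf P(E_n^B,\ Z_{n+1}\in dz\mid\mathcal Z_n)$ has Lebesgue density
$$h_n^B=\sum_{k\ge0}\mathsf E\Big[\frac{e^{-\lambda}\lambda^{k+1}}{(k+1)!}\,\frac\theta{\theta+N_n+k}\,(g1_B)*F^{*k}\ \Big|\ \mathcal Z_n\Big].\tag{19}$$
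Comparing absolutely continuous parts gives, for $\mu^{n+1}$-almost all data with $Z_{n+1}\neq0$,
$$\mathsf P(E_n^B\mid\mathcal Z_{n+1})=h_n^B(Z_{n+1})/f_n(Z_{n+1}).\tag{20}$$

In particular $f_n\ge h_n^{\mathbb R^d}$ almost everywhere. The term $k=0$ and Jensen's inequality yield $f_n\ge cg/(\theta+\mathsf E(N_n\mid\mathcal Z_n))$. By (17), the quantities $\mathbb E_0\int q_0\log^-(nf_n/q_0)$ are therefore bounded.

For the positive part we telescope, an idea familiar from Barron's analysis of predictive densities [1]. Since $f_n(0)\ge e^{-\overline\lambda}$,
$$\mathbb E_0\log V_{n+1}-\mathbb E_0\log V_n\ge\mathbb E_0\int q_0\log(nf_n/q_0)-\overline\lambda.$$
By (17), the left side is bounded above along a subsequence. Along it,
$$\mathbb E_0\int q_0\log^+(nf_n/q_0)\le C.$$

Let $\chi_n=\min\{1,q_0/(nf_n)\}$. Pass to a further subsequence along which $\mathbb E_0\chi_n$ converges weak-* in $L^\infty$ to some $\psi$. If $A$ is a set with $w=\int_Aq_0>0$, Jensen's inequality gives $\mathbb E_0\int_Aq_0\chi_n\ge we^{-C/w}$. The same bound then holds for $\int_Aq_0\psi$. Thus
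$$\psi>0\quad\text{almost everywhere on }\{q_0>0\}.\tag{21}$$

### 5.3 Verification of (6)

Assume consistency, and let $B$ be compact. On $\{N_n\le C_0n\}$, the $k$th scalar coefficient in (19) is at least $c_k/n$, where $c_k=c\underline\lambda^k/(k+2)!$. Put $\zeta=\sum_{k\ge1}c_kr_0^{*k}$.

The map $F\mapsto(g1_B)*F^{*k}$ is bounded and continuous from the weak topology to $L^1$. Consistency and (18) therefore give
$$\mathbb E_0\int\big((g1_B)*\zeta-nh_n^B\big)_+\to0.$$
By (20), along our subsequence,
$$\mathbb E_0\,\mathsf P(E_n^B\mid\mathcal Z_{n+1})\ge\mathbb E_0\int\chi_n\,nh_n^B\ge\int_Bgv-o(1),\tag{22}$$
where $v(y)=\int\psi(z)\zeta(z-y)\,dz$.

Let $J_n$ be the number of intervals $(i-1,i]$, $i\le n$, that contain a jump with value in $B$. The intervals are exchangeable under both $\mathsf P$ and $\mathbb P_0$. So the left side of (22) is at most $\mathbb E_0\,\mathsf E(J_{n+1}\mid\mathcal Z_{n+1})/(n+1)$.

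By conjugacy, the conditional mean of $F(B)$ given the path up to time $n$ is at least $J_n/(\theta+N_n)$. Hence
$$\mathsf E(J_n/n\mid\mathcal Z_n)\le(\theta+C_0)\,\mathsf E(F(B)\mid\mathcal Z_n)+\mathsf P(N_n>C_0n\mid\mathcal Z_n).$$
Consistency, the portmanteau theorem and (18) now give $\int_Bgv\le(\theta+C_0)R_0(B)$. As $B$ was an arbitrary compact set,
$$r_0\ge cgv\quad\text{almost everywhere.}\tag{23}$$

It remains to bound $v$ from below. This function is continuous, because $\psi$ is bounded and $\zeta$ is integrable. The continuous function $r_0^{*2}$ is positive on some ball, so $r_0^{*2k}$ is positive on a ball with $k$ times the radius. Thus $q_0$ and $\zeta$ are both positive on arbitrarily large balls. By (21), $v>0$ everywhere.

By (23), $r_0\ge c$ almost everywhere on $\{\|x\|\le3\}$. Induction gives $r_0^{*k}\ge e^{-Ck}$ on $\{\|x\|\le k\}$, whence $\zeta\ge\omega_C$. Restricting the integral defining $v$ to a bounded set on which $\int\psi>0$, we get $v\ge\omega_C$ with a larger $C$. A second use of (23) proves (6).

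Cases (a) and (b) violate (6) because $g\omega_C$ is continuous and positive. In case (c), $\log(r_0/g)$ decreases quadratically along some ray, which also violates (6). ∎

## 6 Proof of Lemma 1

The measures on $\mathbb R^d$ of mass at most $e^{\overline\lambda}$ form a compact metrisable space in the vague topology. For such a measure $S$, with absolutely continuous part $s$, define $\Phi(\lambda,S)$ and $\Phi^{f,\delta}(\lambda,S)$ by (4) and (7), with $s$ and $S$ in place of $s_m(\lambda,R)$ and $S_m(\lambda,R)$. Each $\Phi^{f,\delta}$ is continuous.

We first check a version of the variational formula for relative entropy:
$$\Phi=\inf_{f,\delta}\Phi^{f,\delta}.\tag{24}$$
The inequality $\Phi\le\Phi^{f,\delta}$ follows from $\log x\le x-1$ with $x=(f+\delta)s/q_0$.

For the converse, let $h=\min\{q_0/s,t\}$. Set $h=0$ on $\{q_0=0\}$ and on a Lebesgue null set carrying the singular part of $S$. Then $\int h\,dS\le p$, and
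$$-\int q_0\log(h+\delta)\le\int q_0\log\max\{s/q_0,1/t\}.$$
The right side decreases to $\int q_0\log(s/q_0)$ as $t\to\infty$. Take $t$ large and $\delta$ small, and approximate $h$ in $L^1(S+q_0)$ by a continuous, compactly supported $f\ge0$. Since $\log(\cdot+\delta)$ is Lipschitz, (24) follows. In particular, $\Phi$ is upper semicontinuous.

The remaining difficulty is that large jumps can cancel, so that $S_m$ is not vaguely continuous in $R$. We handle this by a concentration–compactness argument in the spirit of Lions [13].

**Lemma 2.** *Let $(\lambda_j,R_j)\in\Theta$, and suppose that $\lambda_j\to\lambda$, $S_m(\lambda_j,R_j)\to S$ vaguely, and $\Phi(\lambda,S)\ge M_m^*$. Then a subsequence of $(\lambda_j,R_j)$ converges to a point of $\Theta_m$.*

*Proof.* List the unit lattice cubes in order of decreasing $R_j$-mass, and write
$$R_j=\sum_{i\ge1}\rho_j^i*\delta_{x_j^i},\qquad x_j^i\in\mathbb Z^d,$$
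where $\rho_j^i$ is carried by $[0,1)^d$ and has mass at most $1/i$. By diagonal extraction we may assume that $\rho_j^i\to\rho^i$ weakly for every $i$. We may also assume that every sum $x_j^{i_1}+\dots+x_j^{i_k}$ is either eventually constant in $j$ or tends to infinity in norm. Call the tuple $(i_1,\dots,i_k)$ *bounded* in the first case.

The part of $R_j$ with $i>I$ gives mass at most $C/I$ to every translate of a fixed bounded set. So does its convolution with any subprobability measure. It follows that $R_j^{*k}$ converges vaguely to
$$P_k=\sum_{(i_1,\dots,i_k)\text{ bounded}}\rho^{i_1}*\dots*\rho^{i_k}*\delta_{\lim_j(x_j^{i_1}+\dots+x_j^{i_k})},$$
and that $S=\sum_{k\ge m}\lambda^kP_k/k!$.

Let $\mathcal V$ be the real vector space spanned by the sequences $x^i=(x_j^i)_j$, and let $\mathcal V_0$ be its subspace of convergent sequences. Extend the map $\lim:\mathcal V_0\to\mathbb R^d$ to a linear map $\ell:\mathcal V\to\mathbb R^d$, and put
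$$R^\ell=\sum_i\rho^i*\delta_{\ell(x^i)}.$$
This is a subprobability measure whose mass does not depend on $\ell$. In the expansion of $(R^\ell)^{*k}$, the bounded tuples contribute exactly $P_k$. Hence $S_m(\lambda,R^\ell)\ge S$.

Since $\Phi(\lambda,S)$ is finite and at least $M_m^*$, no probability measure $R$ can satisfy $s_m(\lambda,R)\ge s$ with strict inequality on a set of positive $q_0$-measure. We use this twice.

First, $R^\ell$ has mass one. Otherwise, adding a Gaussian with the missing mass would give strict inequality almost everywhere.

Second, $x^i\in\mathcal V_0$ whenever $\rho^i\ne0$. Suppose not. Then the extension can be chosen so that $\ell(x^i)$ is any prescribed $y\in\mathbb R^d$. As $s\ne0$, some $P_k$ with $k\ge m$ has a nonzero absolutely continuous part $p_k$. Appending $i$ to a bounded tuple gives an unbounded one, so
$$s_m(\lambda,R^\ell)\ge s+\frac{\lambda^{k+1}}{(k+1)!}(p_k*\rho^i)(\cdot-y).$$
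By Fubini's theorem, the last term has a positive integral against $q_0$ for some $y$. This is a contradiction.

Thus $R^\ell=P_1$. This probability measure is the vague limit of $R_j$, and therefore its weak limit. Finally, $M_m(\lambda,R^\ell)\ge\Phi(\lambda,S)\ge M_m^*$. ∎

*Proof of Lemma 1.* By vague compactness and the upper semicontinuity of $\Phi$, Lemma 2 applies to a subsequence of any sequence along which $M_m\to M_m^*$. Hence $\Theta_m$ is nonempty and compact.

Let $\mathcal K$ be the closure of $\{(\lambda,S_m(\lambda,R)):(\lambda,R)\in\Theta\setminus U\}$. It is compact. Since $\Theta\setminus U$ is closed and disjoint from $\Theta_m$, Lemma 2 shows that $\Phi<M_m^*$ on $\mathcal K$. By (24), the open sets $\{\Phi^{f,\delta}<M_m^*\}$ cover $\mathcal K$. Take a finite subcover. The continuous function $\min_l\Phi^{f_l,\delta_l}$ then has a maximum $b<M_m^*$ on $\mathcal K$. ∎

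## References

[1] Barron, A.R.: Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In: *Bayesian Statistics 6*, 27–52. Oxford University Press (1999)

[2] Berk, R.H.: Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.* 37, 51–58 (1966)

[3] Blackwell, D., MacQueen, J.B.: Ferguson distributions via Pólya urn schemes. *Ann. Statist.* 1, 353–355 (1973)

[4] Buchmann, B., Grübel, R.: Decompounding: an estimation problem for Poisson random sums. *Ann. Statist.* 31, 1054–1074 (2003)

[5] Diaconis, P., Freedman, D.: On inconsistent Bayes estimates of location. *Ann. Statist.* 14, 68–87 (1986)

[6] Ferguson, T.S.: A Bayesian analysis of some nonparametric problems. *Ann. Statist.* 1, 209–230 (1973)

[7] Ghosal, S., Ghosh, J.K., van der Vaart, A.W.: Convergence rates of posterior distributions. *Ann. Statist.* 28, 500–531 (2000)

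[8] Ghosh, J.K., Hjort, N.L., Messan, C., Ramamoorthi, R.V.: Bayesian bivariate survival estimation. *J. Statist. Plann. Inference* 136 (2006); arXiv:2604.11819

[9] Gugushvili, S., Mariucci, E., van der Meulen, F.: Decompounding discrete distributions: a nonparametric Bayesian approach. *Scand. J. Stat.* 47, 464–492 (2020)

[10] Gugushvili, S., van der Meulen, F., Spreij, P.: Nonparametric Bayesian inference for multidimensional compound Poisson processes. *Mod. Stoch. Theory Appl.* 2, 1–15 (2015)

[11] Gugushvili, S., van der Meulen, F., Spreij, P.: A non-parametric Bayesian approach to decompounding from high frequency data. *Stat. Inference Stoch. Process.* 21, 53–79 (2018)

[12] Linero, A.R.: A simple example of Bayesian nonparametric inconsistency. arXiv:2607.28958 (2026)

[13] Lions, P.-L.: The concentration-compactness principle in the calculus of variations. The locally compact case, part 1. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 1, 109–145 (1984)

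[14] Nguyen, H.D.: On the minimax-rate optimality of approximate Bayesian computation in nonparametric problems. arXiv:2608.15648 (2026)

[15] Nickl, R., Söhl, J.: Bernstein–von Mises theorems for statistical inverse problems II: compound Poisson processes. *Electron. J. Stat.* 13, 3513–3571 (2019)

[16] Sethuraman, J.: A constructive definition of Dirichlet priors. *Statist. Sinica* 4, 639–650 (1994)

[17] Shen, W., Tokdar, S.T., Ghosal, S.: Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika* 100, 623–640 (2013)
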